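# How Long Can a Server Procrastinate? The Broadcast Complexity of Error Feedback with Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In event-triggered methods such as PROCRASTINATOR, the server may skip broadcasts. The clients then extrapolate the model along a common drift, while error feedback keeps them within distance $\delta$ of a corrected iterate. The convergence proofs use only this distance bound. We ask how many broadcasts are needed to maintain it, and answer the question for smooth convex objectives with exact gradients. For step size $\Theta(1/L)$, initial distance $R$ and any $\delta\le R/\sqrt T$, the optimal number of broadcasts in $T$ iterations is $\Theta(\min\{T,\sqrt T(R/\delta)^{1/3}\})$. The lower bound allows arbitrary messages, extrapolation rules and randomization. The upper bound is attained by a drift rule which releases the accumulated error slowly instead of flushing it. Consequently, accuracy $\epsilon$ with the error-feedback guarantee costs $\Theta(\epsilon^{-2/3})$ broadcasts, whereas the original rule needs $\Omega(\epsilon^{-1})$.

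## 1. Introduction

A server and $N$ clients minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$. In distributed gradient descent, each iteration ends with a broadcast of the new model. Avdiukhin et al. (2021) proposed PROCRASTINATOR, in which a broadcast carries both a model and a *drift* $u$. Until the next broadcast, every client updates $x_{t+1}=x_t-\gamma u$, so all clients hold the same model.

Let $g_t$ be the average of the clients' gradients at $x_t$. The method is analyzed through the *corrected iterates* and the *error*
$$y_0=x_0,\qquad y_{t+1}=y_t-\gamma g_t,\qquad \xi_t=x_t-y_t .$$
With absolute thresholds, the triggers ensure that
$$\|\xi_t\|\le\delta\quad\text{for all }t. \tag{1}$$
When the server's trigger fires, the model is corrected by the server's whole error, and the drift becomes the latest gradient estimate.

Convergence follows from (1) alone, so the corrections and the drift are free design choices. However, the analysis doesn't show that a single broadcast is saved. This leads to our question:

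*What is the smallest number of broadcasts with which (1) can be maintained?*

The difficulty is that the target reacts to the prediction. Gradients are evaluated at the extrapolated points, so an extrapolation error changes the sequence $y_t$ which has to be followed.

### 1.1. Related Works

**(i) Event-triggered optimization.** LAG (Chen et al., 2018) and its refinements (Richtárik et al., 2022) skip uploads of gradients which changed little. LENA (Shokri Ghadikolaei et al., 2021) adds drift and error feedback. These methods broadcast at every iteration. PROCRASTINATOR, the closest work, extends triggering to the server and demonstrates savings experimentally. We don't know of an earlier sublinear bound on the number of broadcasts under (1).

**(ii) Downlink lower bounds and tracking.** Gruntkowska et al. (2024) and Tyurin (2025) prove lower bounds for servers which send randomly sparsified vectors. We count messages of unrestricted size. Yi & Zhang (2012) study tracking with linear predictions, for a signal which doesn't depend on the predictions.

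**(iii) Acceleration.** Without (1), accuracy $\epsilon$ takes $\Theta(\epsilon^{-1/2})$ gradient rounds (Nesterov, 2004). Predetermined step size schedules achieve the exponent $1/\log_2(1+\sqrt2)\approx0.786$ (Altschuler & Parrilo, 2025), which is sharp (Jeong & Hong, 2026).

We borrow several ideas. Gradient steps at random times appear in continuized acceleration (Even et al., 2021). A feedback gain which grows near a constraint is the principle of funnel control (Ilchmann et al., 2002). Lemma 7 compares the trajectory with its own future, as do the multipliers of Zames & Falb (1968). It can be seen as a perturbed discrete form of the order-$3/2$ time regularity of convex gradient flows (Savaré, 1996). Our hard function uses quadratic chains with a weak first link (Carmon et al., 2021) and random embeddings (Woodworth & Srebro, 2016).

### 1.2. Our contributions

We give a new server rule, TRICKLE (Algorithm 1), and prove that it is optimal up to a constant factor.

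**Theorem 1** (Informal, see Theorems 8 and 10)**.** *For smooth convex objectives, step size $\Theta(1/L)$ and $\delta\le R/\sqrt T$, the optimal worst-case expected number of broadcasts which maintain (1) for $T$ iterations is*
$$\Theta\Big(\min\big\{T,\ \sqrt T\,(R/\delta)^{1/3}\big\}\Big).$$

The range $\delta\le R/\sqrt T$ is the one in which the error-feedback analysis retains the rate of gradient descent. At its upper end, the answer is $T^{2/3}$. For $\delta=R/T$ it is still sublinear, namely $T^{5/6}$. In terms of the accuracy, with $\kappa=LR^2/\epsilon$, the results are as follows.

| Method | Maintains (1) with $\delta^2\le\epsilon/L$ | Broadcasts |
|---|---|---|
| Gradient descent | yes | $\Theta(\kappa)$ |
| PROCRASTINATOR with an absolute threshold (Proposition 12) | yes | $\Omega(\kappa)$ |
| TRICKLE, and the best possible (Corollary 11) | yes | $\Theta(\kappa^{2/3})$ |
| Accelerated gradient descent | no | $\Theta(\kappa^{1/2})$ |

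Thus (1) permits a polynomial saving but rules out full acceleration. In return, (1) preserves the convergence guarantee for nonconvex objectives and noisy gradients. With a logarithmic number of scalars per iteration, TRICKLE saves vector uploads at the same rate, for arbitrarily heterogeneous clients (Corollary 9).

## 2. Preliminaries

**Assumption A.** *$f$ is $L$-smooth, and $\gamma\le1/(2L)$.*

The bounds on the number of broadcasts also use the following.

**Assumption B.** *$f$ is convex and has a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$. Gradients are exact: $g_t=\nabla f(x_t)$.*

The local functions $f_i$ only need to be differentiable.

**Definition 2.** In a *synchronized protocol*, the server observes $g_t$ at iteration $t$ and decides whether to broadcast a message, which may have any content. The next point $x_{t+1}$ is a function of $t$, of shared randomness, and of the broadcasts made so far with their time stamps. A run is *$\delta$-faithful* if it satisfies (1).

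PROCRASTINATOR with trigger parameters $(A,B,C,D)=(0,B,0,D)$ is $\delta$-faithful for $\delta=\gamma(\sqrt B+\sqrt D)$. Faithfulness gives the following standard guarantees.

**Lemma 3.** *Let Assumption A hold, and let all runs be $\delta$-faithful. If the clients' gradients are unbiased and independent, with variance at most $\sigma^2$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4(f(x_0)-\inf f)}{\gamma T}+\frac{2\gamma L\sigma^2}N+2L^2\delta^2. \tag{2}$$
*Under Assumption B, every run satisfies*
$$\frac1T\sum_{t<T}\big(f(x_t)-f(x^\star)\big)\le\frac{R^2}{2\gamma T}+L\delta^2. \tag{3}$$

**Normalization.** In Section 3 and Appendices A and B.1 we replace $f$ by $\gamma f$. The step size becomes $1$ and the smoothness constant becomes $\ell=\gamma L\le1/2$, while $R$ and $\delta$ don't change. We write $f_t=f(x_t)$, $f^\star=f(x^\star)$ and $v_t=x_t-x_{t+1}$. Then
$$\xi_{t+1}=\xi_t+g_t-v_t. \tag{4}$$
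All constants in $O(\cdot)$ are absolute.

## 3. Algorithm and Analysis

### 3.1. Algorithm

Let $n$ be the smallest power of two with $n\ge\max\{n_0,(R/\delta)^{2/3}\}$, where $n_0$ is a sufficiently large absolute constant. *Epoch* $e$ consists of the iterations in $[2^en,2^{e+1}n)$. It is divided into $n$ *blocks* of length $\tau=2^e$. Within this epoch we put $\theta=\tau^{-1/4}$. The vector $w_t$ is the mean of the steps $v_r$ over the block preceding the block of $t$.

**Algorithm 1** TRICKLE

1. For $t<2^{16}n$, broadcast $x_{t+1}=x_t-g_t$.
2. At each later iteration $t$, observe $g_t$ and decide to broadcast if one of the following holds:
   - (a) $t$ is the first iteration of a block;
   - (b) there have been $\lfloor1/p\rfloor$ silent iterations since the last broadcast;
   - (c) $\|g_t-w_t\|>\theta^3\delta/6$;
   - (d) $\|\xi_t-\zeta\|>\theta\delta/2$;
   - (e) none of the above holds, and a fresh coin with bias $p$ shows heads.
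3. **If broadcasting**, set
$$x_{t+1}=x_t-g_t,\qquad\zeta=\xi_t,\qquad s=1+2\theta-\frac{\|\zeta\|}\delta,$$
$$k=\frac\zeta{\tau s},\qquad u=w_t+k,\qquad p=\frac{16}{s\sqrt\tau},$$
and send $(x_{t+1},u)$.
4. **Otherwise** the iteration is *silent*, and everyone sets $x_{t+1}=x_t-u$.
5. Update $\xi_{t+1}$ by (4).

The clients behave as in PROCRASTINATOR. The server differs in that a broadcast is a plain gradient step, which leaves the error unchanged. The error is released through the small component $k$ of the drift. It therefore acts as momentum, and the occasional gradient steps damp the resulting oscillations. The factor $1/s$ strengthens the release as $\|\xi_t\|$ approaches $\delta$.

We allow tests (c) and (d) to be *approximate*: each must fire above its threshold, and must not fire at or below half of it.

### 3.2. Communication Analysis

The lemmas below are proved in Appendix A. The first needs no assumptions on the gradients.

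**Lemma 4.** *For arbitrary vectors $g_t$, every run of Algorithm 1 is $\delta$-faithful. After each silent iteration, $\|\xi_{t+1}-\zeta\|\le\theta\delta$.*

We charge broadcasts to the deviations $d_t=v_t-w_t$ of the steps from their recent mean. For a set $J$ of iterations, let
$$S(J)=\sum_{t\in J}\|d_t\|^2,\qquad P(J)=\sum_{t\in J}\langle d_t,\xi_{t+1}-\xi_t\rangle .$$
Let $S_e$ be the value of $S$ on epoch $e$.

**Lemma 5.** *The expected number of broadcasts in epoch $e\ge16$ is $O\big(n\sqrt\tau+\tau^{3/2}\,\mathbb E S_e/\delta^2\big)$.*

It remains to bound $\mathbb ES_e$. Fix $e\ge16$ and $\tau=2^e$. Take an iteration $t_0$ in the first half of epoch $e-1$, and let $J=[t_0,2n\tau)$. The next lemma limits the energy injected by a stale drift.

**Lemma 6.** $\mathbb EP(J)\ge-\frac1{64}\mathbb ES(J)-O(\delta^2\log\tau/\tau)$.

Convexity gives an inequality in the other direction. Let $S'(t_0)$ be the value of $S$ on the block containing $t_0$ together with the next block, and put
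$$\Psi_t=f_t-\frac1{2\tau}\sum_{i=1}^{2\tau}f_{t+i}.$$

**Lemma 7.** *Under Assumptions A and B, every $\delta$-faithful run satisfies*
$$\tfrac1{32}S(J)+P(J)\le\Psi_{t_0}+S'(t_0)+O(n\delta^2/\tau).$$

**Theorem 8.** *Under Assumptions A and B, for every $T\le2R^2/\delta^2$, the expected number of broadcasts in the first $T$ iterations of Algorithm 1 is*
$$O\Big(\min\big\{T,\ \sqrt T\,(R/\delta)^{1/3}\big\}\Big).$$

*Proof.* Since $n=O((R/\delta)^{2/3})$, it suffices to prove the bound $O(\sqrt{nT})$. This is immediate if $T\le2^{16}n$. Otherwise, continue the run to the end of its last epoch, which takes at most $2T$ iterations in total. By (3),
$$\sum_{t<2T}(f_t-f^\star)\le R^2/2+T\delta^2\le3R^2. \tag{5}$$

Consider an epoch $e\ge16$ which starts before $T$. We have $\tau\le T\le2n^3$, so $\log\tau=O(n)$. Lemmas 6 and 7 give
$$\tfrac1{64}\mathbb ES_e\le\tfrac1{64}\mathbb ES(J)\le\mathbb E\Psi_{t_0}+\mathbb ES'(t_0)+O(n\delta^2/\tau).$$
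Average over $t_0$ with a tent-shaped distribution $\pi$ on the first half of epoch $e-1$. For all $t$, it satisfies $\pi_t=O(1/(n\tau))$ and $|\pi_{t+1}-\pi_t|=O(1/(n\tau)^2)$. By (5) and $R^2\le n^3\delta^2$,
$$\sum_t\pi_t\Psi_t=\sum_t(f_t-f^\star)\Big(\pi_t-\frac1{2\tau}\sum_{i=1}^{2\tau}\pi_{t-i}\Big)\le O\Big(\frac{R^2}{n^2\tau}\Big)\le O\Big(\frac{n\delta^2}\tau\Big).$$
Each iteration contributes to $S'(t_0)$ for at most $\tau$ values of $t_0$. Hence $\sum_t\pi_tS'(t)=O(S_{e-1}/n)$. With $\Sigma_e=2^e\,\mathbb ES_e/(n\delta^2)$, we obtain
$$\Sigma_e\le C_0(1+\Sigma_{e-1}/n),$$
where $C_0$ doesn't depend on $n_0$.

Up to the end of epoch 15, the algorithm is gradient descent. There $f_t-f_{t+1}\ge\|v_t\|^2/2$ and $f_n-f^\star\le R^2/(2n)$. By Jensen's inequality,
$$S_{15}\le6\sum_{n\le t<2^{16}n}\|v_t\|^2\le6R^2/n,$$
so $\Sigma_{15}=O(n)$. If $n_0\ge2C_0$, induction gives $\Sigma_e=O(1)$ for all the epochs under consideration.

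By Lemma 5, epoch $e$ costs $O(n2^{e/2})$ broadcasts. Summing over $2^en<T$ and adding the initial $2^{16}n$ broadcasts gives $O(\sqrt{nT})$. □

**Corollary 9.** *Let $\beta\in(0,1/2)$. Algorithm 1 can be implemented so that each client sends $O(\log(T/\beta))$ scalars per iteration, and uploads vectors only at iterations with a broadcast. With probability at least $1-\beta$, the implementation coincides with a run covered by Theorem 8.*

*Proof.* Each client stores the sum of its gradients since the last broadcast. The vectors in tests (c) and (d) are the averages of the current gradients and of these sums, shifted by vectors known to the server.

At each iteration, the clients send both vectors multiplied by a fresh shared Gaussian matrix with $O(\log(T/\beta))$ rows. With probability at least $1-\beta$, all $2T$ resulting norm estimates are correct within a factor $\sqrt2$. Comparing them with the thresholds divided by $\sqrt2$ then gives approximate tests. When the server decides to broadcast, it first requests both vectors in full. We couple this with the run in which any invalid test outcome is corrected. □

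## 4. Lower Bounds

We now show that no synchronized protocol improves on Algorithm 1. The proofs of Theorem 10 and Proposition 12 are in Appendix B.

**Theorem 10.** *There are absolute constants $c,C_1>0$ with the following property. Let $\gamma\le1/(2L)$, $\gamma LT\ge C_1$ and $0<\delta\le cR$. Suppose that a synchronized protocol is $\delta$-faithful for $T$ iterations with probability at least $3/4$, on every objective satisfying Assumptions A and B, in every dimension. Then on some such objective its expected number of broadcasts is at least*
$$c\min\big\{\gamma LT,\ \sqrt{\gamma LT}\,(R/\delta)^{1/3}\big\}.$$

The hard function has a "clock" coordinate, along which $y_t$ advances at a nearly constant speed. About $(R/\delta)^{2/3}$ times, the clock starts pushing a hidden chain of coordinates. Following each chain takes about $\sqrt{\gamma LT}(\delta/R)^{1/3}$ broadcasts. Condition (1) prevents the protocol from looking ahead, so it can't explore the chains in parallel.

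Call $(\gamma,T,\delta)$ *$\epsilon$-certified* if $\gamma\le1/(2L)$ and the right-hand side of (3) is at most $\epsilon$.

**Corollary 11.** *Let $\kappa=LR^2/\epsilon$ be sufficiently large. Over all $\epsilon$-certified parameters and all $\delta$-faithful synchronized protocols, the optimal worst-case expected number of broadcasts is $\Theta(\kappa^{2/3})$.*

*Proof.* Certified parameters satisfy $\gamma LT\ge\kappa/2$ and $R/\delta\ge\sqrt\kappa$, so Theorem 10 gives the lower bound. For the upper bound, apply Theorem 8 with $\gamma=1/(2L)$, $\delta^2=\epsilon/(2L)$ and $T=\lceil2\kappa\rceil$. □

Finally, tuning the absolute threshold of the original rule doesn't give this saving, even when all gradients are uploaded.

**Proposition 12.** *Let $\epsilon\le LR^2/64$. There is a function on $\mathbb R^2$, with a starting point, satisfying Assumptions A and B and having the following property. For all $\gamma\le1/(4L)$ and $0<D\le R^2/\gamma^2$, PROCRASTINATOR with parameters $(0,0,0,D)$ makes at least $\Omega(LR^2/\epsilon)-1$ broadcasts before any convex combination of its iterates has accuracy $\epsilon$.*

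Each flush moves the model by about the threshold, and this displacement causes the next flush. A related effect is known for step size control in stiff Runge–Kutta integration (Hall, 1985).

## 5. Conclusion

Keeping the error-feedback buffer small on smooth convex problems costs $\Theta(\min\{T,\sqrt T(R/\delta)^{1/3}\})$ broadcasts. Linear drift suffices to attain this bound, provided the error is released gradually.

The broadcast counts assume exact gradients and a known bound $R$. With noise, Algorithm 1 still satisfies (2), but we don't bound its communication. Our constants are large, and we haven't evaluated the method experimentally.

## A. Upper Bound Proofs

### A.1. Convergence and Faithfulness

**Proof of Lemma 3.** Lemma 3 of Avdiukhin et al. (2021), whose proof doesn't use the trigger rules, states in our normalization that
$$\mathbb Ef(y_T)\le f(y_0)-\frac{1-\ell}2\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2+\frac{T\ell(\gamma\sigma)^2}{2N}+\frac{\ell^2}2\sum_{t<T}\mathbb E\|\xi_t\|^2 .$$
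Rearranging and undoing the normalization gives (2).

For (3), smooth convexity gives $\langle g_t,x_t-x^\star\rangle\ge f_t-f^\star+\|g_t\|^2/(2\ell)$. Therefore
$$\begin{aligned}\tfrac12\|y_{t+1}-x^\star\|^2-\tfrac12\|y_t-x^\star\|^2&=-\langle g_t,x_t-x^\star\rangle+\langle g_t,\xi_t\rangle+\tfrac12\|g_t\|^2\\&\le-(f_t-f^\star)-\tfrac1{4\ell}\|g_t\|^2+\delta\|g_t\|\\&\le-(f_t-f^\star)+\ell\delta^2.\end{aligned}$$
Summing over $t$ completes the proof. □

From epoch 16 on, $\theta\le1/16$. Whenever $\|\zeta\|\le\delta$, the parameters of Algorithm 1 satisfy
$$2\theta\le s\le2,\qquad\|k\|\le\theta^3\delta/2,\qquad8\theta^2\le p\le8\theta\le\tfrac12. \tag{6}$$

**Proof of Lemma 4.** We use induction on $t$. A broadcast doesn't change the error. At a silent iteration,
$$\xi_{t+1}=\xi_t+(g_t-w_t)-k,$$
and neither (c) nor (d) fired. Hence
$$\|\xi_{t+1}-\zeta\|\le\theta\delta/2+\theta^3\delta/6+\theta^3\delta/2\le\theta\delta.$$
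If $\|\zeta\|\le(1-\theta)\delta$, this gives $\|\xi_{t+1}\|\le\delta$.

Otherwise $s<3\theta$, so $\nu=1/(\tau s)$ lies in $[\theta^3/3,1]$. Since $k=\nu\zeta$,
$$\|\xi_{t+1}\|=\|(1-\nu)\xi_t+\nu(\xi_t-\zeta)+(g_t-w_t)\|\le(1-\nu)\delta+\frac{\nu\delta}2+\frac{\theta^3\delta}6\le\delta.\qquad\square$$

### A.2. Silent Stretches

A *stretch* is a maximal sequence of consecutive silent iterations. It lies in one block and has length at most $1/p$. During a stretch, $\zeta,s,k,p$ are constant and $d_t=k$. Let $p_t$ be the value of $p$ on entering iteration $t$, and define
$$Z(J)=\sum_{t\in J\text{ silent}}p_t\|\xi_{t+1}-\xi_t\|^2.$$
If a stretch $I$ takes the error from $\zeta$ to $\zeta'$, Cauchy–Schwarz gives
$$p^2\|\zeta'-\zeta\|^2\le Z(I). \tag{7}$$

Condition on everything before the coin of iteration $t$, and suppose that (a)–(d) don't fire. Then $d_t=g_t-w_t$ with probability $p$, and $d_t=k$ otherwise. The conditional expectation of the $t$-th term of $Z$ is $p(1-p)\|g_t-w_t-k\|^2$, which is the conditional variance of $d_t$. So for every deterministic set $J$,
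$$\mathbb EZ(J)\le\mathbb ES(J). \tag{8}$$

**Proof of Lemma 5.** Let $\mu=\theta^6\delta^2=\delta^2\tau^{-3/2}$, and let $W$ be the sum of $p_t$ over the silent iterations of the epoch. We attribute each broadcast to the first test that fires.

- Test (a) fires $n$ times.
- A stretch ended by (b) contributes $p\lfloor1/p\rfloor\ge1/2$ to $W$.
- A broadcast due to (c) has $\|d_t\|^2=\|g_t-w_t\|^2>\mu/144$.
- A stretch ended by (d) has $\|\zeta'-\zeta\|>\theta\delta/4$. By (6) and (7), it contributes at least $4\mu$ to $Z$.
- Since $p\le2p(1-p)$, the expected number of broadcasts due to (e) is at most $2\mathbb EW$.

By (8), the expected total is at most $n+4\mathbb EW+145\,\mathbb ES_e/\mu$.

It remains to bound $W$. If $\|\zeta\|\le\delta/2$, then $1/s\le2$. Otherwise,
$$1/s\le2\tau\|k\|/\delta\le1+\tau^2\|k\|^2/\delta^2.$$
In both cases $p\le32/\sqrt\tau+16\|k\|^2/\mu$. Hence $W\le32n\sqrt\tau+16S_e/\mu$. □

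**Proof of Lemma 6.** Only silent iterations contribute to $P$. Consider an epoch with parameters $\tau$ and $\theta\le1/16$. On the ball $\|\xi\|\le\delta$, define
$$K(\xi)=\int_0^{\|\xi\|}\frac{r\,dr}{\tau(1+2\theta-r/\delta)} .$$
Then $0\le K\le\delta^2\log\tau/\tau$ and $k=\nabla K(\zeta)$.

Write $s(\xi)=1+2\theta-\|\xi\|/\delta$. The eigenvalues of $\nabla^2K(\xi)$ are $1/(\tau s(\xi))$ and $(1+2\theta)/(\tau s(\xi)^2)$, and both are at most $2/(\tau s(\xi)^2)$.

Let $I$ be a stretch from $\zeta$ to $\zeta'$. By Lemma 4, $s(\xi)\ge s-\theta\ge s/2$ on the segment $[\zeta,\zeta']$. There the Hessian has norm at most $8/(\tau s^2)=p^2/32$. Using (7),
$$P(I)=\langle\nabla K(\zeta),\zeta'-\zeta\rangle\ge K(\zeta')-K(\zeta)-\frac{p^2}{64}\|\zeta'-\zeta\|^2\ge K(\zeta')-K(\zeta)-\frac{Z(I)}{64}.$$

Broadcasts don't change the error, so the values of $K$ telescope within an epoch. The interval $J$ meets two epochs, whose block lengths differ by a factor of two. It cuts at most one stretch, at $t_0$, and the part of that stretch inside $J$ contributes at least $-2\theta\delta\|k\|\ge-O(\delta^2/\tau)$. Thus
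$$P(J)\ge-Z(J)/64-O(\delta^2\log\tau/\tau),$$
and (8) completes the proof. □

### A.3. Regularity of Faithful Trajectories

**Proof of Lemma 7.** Write $J=[t_0,t_1)$, so that $2\tau\le|J|\le2n\tau$. In this proof we freeze the trajectory after $t_1$, and set $v_t=0$ outside $J$. The quantities $w_t$ and $d_t$ keep their actual values. Freezing doesn't change $\Psi_{t_0}$, and it makes $\Psi_{t_1}=0$. Define
$$\bar v_t=\frac1{2\tau}\sum_{i=1}^{2\tau}v_{t+i},\qquad e_t=v_t-\bar v_t,\qquad M_i=\sum_{t\in\mathbb Z}\|v_t-v_{t+i}\|^2,\qquad Q=\frac1{4\tau}\sum_{i=1}^{2\tau}M_i .$$
Expanding the squares and applying Jensen's inequality give, respectively,
$$\sum_{t\in J}\langle v_t,e_t\rangle=Q,\qquad\sum_{t\in J}\|e_t\|^2\le2Q. \tag{9}$$

**Comparing with the future.** Since $f$ is convex and $\frac12$-smooth, for $t\in J$ we have
$$f_t-f_{t+1}\ge\langle g_{t+1},v_t\rangle+\|g_{t+1}-g_t\|^2,\qquad\frac{f_{t+1}-f_{t+1+2\tau}}{2\tau}\le\langle g_{t+1},\bar v_t\rangle .$$
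Subtracting,
$$\Psi_t-\Psi_{t+1}\ge\langle g_{t+1},e_t\rangle+\|g_{t+1}-g_t\|^2\ge\langle g_t,e_t\rangle-\tfrac14\|e_t\|^2.$$
Substitute $g_t=v_t+\xi_{t+1}-\xi_t$, and write $e_t=d_t+a_t$ with $a_t=w_t-\bar v_t$. Summing over $J$ and using (9),
$$\tfrac12Q+P(J)+\sum_{t\in J}\langle\xi_{t+1}-\xi_t,a_t\rangle\le\Psi_{t_0}. \tag{10}$$

**Bounding $S(J)$ by $Q$.** All blocks meeting $J$ have length $\tau/2$ or $\tau$. If the block preceding the block of $t$ lies in $J$, then Jensen's inequality gives
$$\|d_t\|^2\le\frac2\tau\sum_{i=1}^{2\tau}\|v_t-v_{t-i}\|^2.$$
The remaining iterations of $J$ are covered by $S'=S'(t_0)$. Therefore
$$S(J)\le8Q+S'. \tag{11}$$

**Bounding the sum in (10).** Let $V$ be the total variation of $a_t$ on $J$. By summation by parts and (1), the sum has absolute value at most $2\delta(V+\min_J\|a_t\|)$. We use three estimates.

- By (9) and $a_t=e_t-d_t$, we have $\min_J\|a_t\|\le(\sqrt{2Q}+\sqrt{S(J)})/\sqrt{|J|}$.
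- Each jump of $w_t$ is the mean of $d_t$ over the block just completed. So the variation of $w_t$ on $J$ is at most $\frac2\tau\sqrt{|J|}\,(\sqrt{S(J)}+\sqrt{S'})$.
- We have $\bar v_t-\bar v_{t+1}=(v_{t+1}-v_{t+1+2\tau})/(2\tau)$. Averaging $M_{2\tau}\le2M_i+2M_{2\tau-i}$ over $i$ gives $M_{2\tau}\le8Q$. So the variation of $\bar v_t$ on $J$ is at most $\sqrt{8Q|J|}/(2\tau)$.

Together with (11), these bound the absolute value of the sum by
$$O\Big(\frac{\delta\sqrt{|J|}}\tau\sqrt{Q+S'}\Big)\le\frac{Q+S'}4+O\Big(\frac{n\delta^2}\tau\Big).$$
Hence $Q/4+P(J)\le\Psi_{t_0}+S'/4+O(n\delta^2/\tau)$. Applying (11) once more proves the lemma. □

## B. Lower Bound Proofs

Auxiliary notation in each subsection is local to it.

### B.1. Proof of Theorem 10

**Parameters.** Take $x_0=0$, and set
$$\lambda=\frac\ell{80},\qquad G=\frac R{26T},\qquad\rho=100\delta,\qquad h=\Big\lceil\max\Big\{50\Big(\frac{T\delta^2}{G^2}\Big)^{1/3},\frac{300}\lambda\Big\}\Big\rceil,$$
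$$q=\Big\lfloor\frac T{16h}\Big\rfloor,\qquad m=\Big\lfloor\sqrt{\frac{\lambda h}{300}}\Big\rfloor,\qquad a=\frac{72\rho}{Gh},\qquad b=\frac\rho h,\qquad\eta=\frac\delta{5m^{3/2}}.$$
For small $c$ and large $C_1$, we have $q,m\ge1$ and $\delta\le Gh\le GT$. Since $h^3\ge9T\rho^2/G^2$,
$$qab\le G/2,\qquad qa^2\le36. \tag{12}$$
The product $qm$ is of the order claimed in the theorem. We show that at least $qm$ broadcasts occur with probability at least $1/2$.

**The function.** The variables are a clock $s$ and $q$ chains $z_j=(z_{j,0},\dots,z_{j,m})$. Write $\tilde z_{j,0}=z_{j,0}/\sqrt m$, and $\tilde z_{j,i}=z_{j,i}$ for $i\ge1$. Let $s_j=(8j-6)Gh$ and
$$\psi(r)=\int_0^r\min\{b,\lambda\max(r',0)\}\,dr',\qquad\chi(r)=\tfrac\lambda2(|r|-2\eta)_+^2 .$$
Define
$$\Phi(s,z)=-Gs+\frac\lambda2(s-2GT)_+^2+\sum_{j=1}^q\Big[\psi\big(a(s-s_j)-z_{j,0}\big)+\sum_{i=0}^{m-1}\chi(\tilde z_{j,i}-\tilde z_{j,i+1})\Big].$$
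This function is convex. Its smoothness constant is at most $\lambda\max\{1+2qa^2,6\}\le\ell$.

Let $\phi=(1,m^{-1/2},\dots,m^{-1/2})\in\mathbb R^{m+1}$, so that $\|\phi\|^2=2$. The point $s^\star=2GT+G/\lambda\le3GT$, $z_j=as^\star\phi$ is a minimizer. By (12), its norm is at most $3\sqrt{73}\,GT\le R$.

We take $f(x)=\Phi(U^\top x)$, where $U$ is a uniformly random $d\times d_0$ matrix with orthonormal columns and $d_0=1+q(m+1)$. Coordinates below refer to $U^\top x$.

**Hidden coordinates stay small.** Call a $\psi$-term or a $\chi$-term *active* at an iteration if it is nonzero there. The clock is always *public*. A chain coordinate is public at iteration $t$ if it occurs in a term which was active at or before the last broadcast preceding $t$.

A *transcript* lists the broadcast times and the active terms at each iteration. The number of transcripts doesn't depend on $d$. Fix one, and consider the modified run which broadcasts at the listed times, and computes gradients from the two clock terms and the listed terms only. In this run, $x_t$ is a function of the protocol's randomness and of the columns of $U$ which are public at $t$. Conditionally on these, any other column $\omega$ is uniform on a sphere in a subspace of dimension at least $d-d_0$. For any $\bar R$, Markov's inequality gives
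$$\Pr\big[\,|\langle\omega,x_t\rangle|>\eta\text{ and }\|x_t\|\le\bar R\,\big]\le\frac{\bar R^2}{\eta^2(d-d_0)} .$$

On a faithful run, $\|y_{t+1}\|\le2\|y_t\|+G+\delta$. So all its points lie in a ball whose radius $\bar R$ doesn't depend on $d$. The actual run coincides with the modified run for its own transcript. By a union bound, for large $d$ the following holds with probability at least $1/2$: the run is faithful, and each non-public coordinate of each $x_t$ has absolute value at most $\eta$. We fix such a run.

**Windows.** Let $\sigma_t$ be the clock coordinate of $y_t$. It increases by at most $G$ per iteration, so the quadratic clock term vanishes at every $x_t$. By (12), it also increases by at least $G/2$.

*Window* $j$ consists of the iterations with $\sigma_t\in[8(j-1)Gh,\,8jGh)$. It has at most $16h$ iterations, so all $q$ windows fit into the run. At least $4h$ of its iterations are *late*, meaning that $\sigma_t\ge(8j-4)Gh$.

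Before window $j$, the clock coordinate of $x_t$ is below $s_j-Gh$. By induction, no term of chain $j$ is active before this window. Hence the chain-$j$ part of $y_t$ is zero when the window starts.

A $\chi$-term whose two coordinates are both non-public is inactive. So each broadcast makes at most one more coordinate of the chain public, in the order $z_{j,0},z_{j,1},\dots$. Suppose that window $j$ contains at most $m$ broadcasts. Then $|z_{j,m}|\le\eta$ throughout the window. We derive a contradiction.

**Linearization.** From now on, $x_t,y_t\in\mathbb R^{m+1}$ denote the chain-$j$ parts, and $t$ ranges over window $j$. Let $H$ be the Hessian of $\frac\lambda2\sum_{i<m}(\tilde z_i-\tilde z_{i+1})^2$. Then $0\preceq H\preceq I$ and $H\phi=0$.

Define $x_t'$ by
$$\tilde x'_{t,m}=0,\qquad\lambda(\tilde x'_{t,i}-\tilde x'_{t,i+1})=\chi'(\tilde x_{t,i}-\tilde x_{t,i+1}).$$
Then $|\tilde x'_{t,i}-\tilde x_{t,i}|\le(2m+1)\eta$ for all $i$. Therefore $\|x_t'-x_t\|\le\delta$ and $\|x_t'-y_t\|\le2\delta$.

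Let $F_t\in[0,b]$ be the value of $\psi'$ at iteration $t$, and let $\mathbf e_0$ be the first basis vector. Then
$$y_{t+1}=y_t-Hx_t'+F_t\mathbf e_0=(I-H)y_t-H(x_t'-y_t)+F_t\mathbf e_0. \tag{13}$$

**The chain is pushed.** The response of (13) to the inputs $F_t$ has norm at most $16hb=16\rho$ at each time. In an eigendirection of $H$ with eigenvalue $\alpha$, the input $x_t'-y_t$ is convolved with the kernel $-\alpha(1-\alpha)^r$, whose $\ell_1$ norm is at most $1$. Young's inequality gives
$$\Big(\sum_t\|y_t\|^2\Big)^{1/2}\le4\sqrt h\,(16\rho+2\delta)<70\rho\sqrt h .$$
Hence at least $3h$ late iterations satisfy $\|y_t\|\le70\rho$. At each of them, the clock coordinate of the query is at least $s_j+Gh$. The argument of $\psi$ is then at least $72\rho-71\rho\ge b/\lambda$, so $F_t=b$. Let $t^*$ be the last of these iterations, and let $X=\sum_{t<t^*}x_t'$.

By (13), $\langle\phi,y_{t+1}\rangle=\langle\phi,y_t\rangle+F_t$. This quantity is thus nonnegative, and it is at least $hb=\rho$ during at least $h$ iterations before $t^*$. Therefore
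$$\langle\phi,X\rangle\ge h\rho-16h\cdot2\sqrt2\,\delta>h\rho/2. \tag{14}$$

**The hidden end holds the chain back.** Summing (13) over $t<t^*$ and over the coordinates after $i$ gives
$$\lambda(\tilde X_i-\tilde X_{i+1})=\sum_{i'>i}y_{t^*,i'} .$$
The right-hand side is at most $70\rho\sqrt m$ in absolute value. Since $\tilde X_m=0$, we get $|\tilde X_i|\le70\rho m^{3/2}/\lambda$ for all $i$. Consequently
$$\langle\phi,X\rangle=\sqrt m\,\tilde X_0+\frac1{\sqrt m}\sum_{i=1}^m\tilde X_i\le\frac{140\rho m^2}\lambda<\frac{h\rho}2,$$
which contradicts (14).

So every window contains more than $m$ broadcasts. Averaging over $U$, some fixed $U$ has an expected number of broadcasts at least $qm/2$. □

### B.2. Proof of Proposition 12

Here we use the original scaling. Let $G=16\epsilon/R\le LR/4$. Let $\varphi$ be the Huber function, equal to $Lz^2/2$ for $|z|\le G/L$ and to $G|z|-G^2/(2L)$ otherwise. Take
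$$f(z_1,z_2)=Lz_1^2/2+\varphi(z_2),\qquad x_0=(R/2,R/2).$$

Put $\Delta=\sqrt D$ and $\alpha=\gamma L\le1/4$. With parameters $(0,0,0,D)$, PROCRASTINATOR starts from $r_0=u_0=0$. It broadcasts at iteration $t$ if $\|r_t+g_t-u_t\|\ge\Delta$, and then sets
$$x_{t+1}=x_t-\gamma(g_t+r_t),\qquad u_{t+1}=g_t,\qquad r_{t+1}=0.$$
Otherwise $x_{t+1}=x_t-\gamma u_t$, $u_{t+1}=u_t$ and $r_{t+1}=r_t+g_t-u_t$. In particular, $\|r_t\|<\Delta$ always.

Let $T_0=R^2/(64\gamma\epsilon)$. For $t\le T_0$, the second coordinate of $x_t$ equals $R/2$ up to the first broadcast, and $R/2-t\gamma G\ge R/4$ afterwards. So every convex combination of these iterates has error at least $2\epsilon$. The first broadcast occurs within $\lceil2/\alpha\rceil$ iterations. After it, and up to $T_0$, the second coordinate of $r_t+g_t-u_t$ is zero. It suffices to show that all later gaps between broadcasts in this range are $O(1/\alpha)$.

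From now on, all symbols denote first coordinates. Let $j=\lceil250/\alpha\rceil$, and suppose that a broadcast at $t$ is followed by $2j+1$ silent iterations. For $1\le i\le2j+1$,
$$g_{t+i}-g_t=-\alpha(r_t+ig_t),\qquad r_{t+i+1}=-\alpha i\Big(r_t+\frac{i+1}2g_t\Big).$$
Using $|r_{t+i+1}|<\Delta$ for $i=j$ and $i=2j+1$, we get
$$|r_t|,\,|g_t|\le\frac{2.5\Delta}{\alpha j}\le\frac\Delta{100}.$$

At the first broadcast $|r_t+g_t|\ge\Delta/\sqrt2$, so $t$ is a later one. The trigger condition then gives $|u_t|\ge0.98\Delta$. There are two cases.

- If iteration $t-1$ had a broadcast, then $g_t=(1-\alpha)u_t-\alpha r_{t-1}$. Its absolute value exceeds $0.4\Delta$, a contradiction.
- If iteration $t-1$ was silent, then $r_{t-1}=r_t-g_t+(1-\alpha)u_t\ne0$, so iteration $t-2$ was silent too. Then $r_{t-2}=r_t-2g_t+(2-3\alpha)u_t$ has absolute value above $\Delta$, again a contradiction.

Hence there are at least $\Omega(\alpha T_0)-1=\Omega(LR^2/\epsilon)-1$ broadcasts by time $T_0$. □
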